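# Degrees of freedom for hypothesis testing near singularities and boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a singularity or boundary, the usual $\chi^2$ likelihood ratio test is conservative for some null models and anti-conservative for others. We give a geometric rule that separates the two cases. To an arbitrary null hypothesis we attach an integer, and prove that it is the least number of degrees of freedom for which a $\chi^2$ test is uniformly valid whatever the Fisher information. For a semialgebraic model, this integer is the codimension exactly when every local limit of the model is a polyhedral complex of the same dimension that satisfies a weak form of the balancing condition of tropical geometry. For piecewise smooth models, balancing is a condition on first derivatives, and it is necessary and sufficient for validity at all levels in each individual family of distributions. The multispecies coalescent on an unknown species tree is balanced for any number of species, so its fit can be tested with an ordinary $\chi^2$ however short the internal branches are. The two-state substitution model on an unknown tree is not balanced.

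## 1. Introduction

By the theorem of Wilks (1938), a null model of codimension $c$ can be tested by comparing the likelihood ratio statistic to $\chi^2_c$, provided the model is smooth at the true parameter. Drton (2009) showed how different the limit can be at a singularity or boundary. Mitchell, Allman and Rhodes (2018) pointed out that, at every sample size, the difficulty extends to nearby smooth points.

Mitchell et al. studied two models for gene trees on three species: a half-line, T1, and a union of three half-lines, T3. In their simulations the $\chi^2_1$ test rejected too often for T1 and too rarely for T3. They concluded that the error depends on the geometry in a way that allows no simple general correction. They proposed a more accurate distribution, but it must be derived anew for each model, and it involves a local parameter that cannot be estimated consistently.

This leaves a basic question. Given a singular model, can one tell whether the ordinary test is safe, and if it is not, how many degrees of freedom are needed?

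We answer this with an integer, the *index* of a closed set. For a normal mean and any closed null set of index $q$, the worst-case null tail of the likelihood ratio statistic, over all means and covariances, lies between the tails of

$$\tfrac12\chi^2_{q-1}+\tfrac12\chi^2_q\qquad\text{and}\qquad\chi^2_q .$$

No smoothness, convexity or algebraic structure is assumed. An asymptotic version holds for arbitrary null hypotheses in regular families.

The two examples of Mitchell et al. turn out to represent the only two possibilities for a semialgebraic model. Either all its local limits are balanced polyhedral complexes of the model's dimension, as for T3, and the ordinary test is valid at every level for every Fisher information. Or the worst case is at least as bad as a boundary like that of T1, at every level.

For models assembled from smooth pieces, the criterion reduces to linear algebra. We use it to prove that the conservative behavior observed for T3 holds for the multispecies coalescent on any number of species, for several kinds of data, near polytomies of any size.

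Section 2 gives definitions and reviews earlier work. Section 3 proves the general bounds, and Section 4 characterizes the models for which the ordinary test is valid. Sections 5 and 6 contain the phylogenetic applications, and Section 7 discusses limitations. Geometric and coalescent calculations are in the appendices.

## 2. Definitions and examples

Let $\Theta\subseteq\mathbb R^k$ be open and let $\Theta_0\subset\Theta$. We write $\Lambda_n$ for the likelihood ratio statistic for testing $\Theta_0$ against $\Theta\smallsetminus\Theta_0$ from $n$ observations. For $\lambda>0$ put $Q_q(\lambda)=P(\chi^2_q>\lambda)$, with $Q_0=0$. For a positive definite matrix $\Sigma$ and a set $B$, put

$$\|y-B\|_\Sigma^2=\inf_{b\in B}\,(y-b)^T\Sigma^{-1}(y-b),$$

omitting the subscript when $\Sigma=I$.

Our only statistical assumption is the usual quadratic approximation, taken along sequences. When the true parameter $\theta_n\in\Theta_0$ converges to $\theta_0\in\Theta_0$, we require

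$$\Lambda_n=\big\|Z_n-\sqrt n(\Theta_0-\theta_n)\big\|_\Sigma^2+o_P(1),\qquad Z_n\Rightarrow\mathcal N(0,\Sigma),\tag{R}$$

for some positive definite $\Sigma$. We call a family *regular* if (R) holds for all such sequences, with $\Sigma$ depending only on $\theta_0$.

A regular exponential family in its mean parameterization has this property for every $\Theta_0$, with $\Sigma$ the inverse Fisher information. Indeed, with probability tending to one, $\Lambda_n=2n\inf_{\theta\in\Theta_0}\mathrm{KL}(\bar s_n,\theta)$, where $\bar s_n$ is the average sufficient statistic. The divergence $\mathrm{KL}(y,\theta)$ equals $(\frac12+o(1))\|y-\theta\|^2_\Sigma$ as $y,\theta\to\theta_0$. By convexity in the natural parameter, it stays away from zero when $y\to\theta_0$ and $\theta$ avoids a neighborhood of $\theta_0$. Since $\mathrm{KL}(\bar s_n,\theta_n)=O_P(1/n)$, this gives (R).

Condition (R) also holds for the minimum distance statistic $n\|\bar s_n-\Theta_0\|^2_{\widehat\Sigma_n}$, provided $\sqrt n(\bar s_n-\theta_n)\Rightarrow\mathcal N(0,\Sigma)$ and $\widehat\Sigma_n\to\Sigma$ in probability.

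Following the approach to uniformity of Andrews and Guggenberger (2010), define

$$\operatorname{Size}(\lambda)=\sup_{\Theta_0\ni\theta_n\to\theta_0}\ \limsup_{n\to\infty}P_{\theta_n}(\Lambda_n>\lambda).$$

The $\chi^2_q$ test of level $Q_q(\lambda)$ is *valid near* $\theta_0$ if $\operatorname{Size}(\lambda)\le Q_q(\lambda)$. By passing to subsequences, validity near each point of a compact set $K\subseteq\Theta_0$ gives

$$\limsup_{n\to\infty}\ \sup_{\theta\in K}P_\theta(\Lambda_n>\lambda)\le Q_q(\lambda).$$

We now define the geometric quantities. The **index** $\operatorname{ind}(M)$ of a nonempty closed set $M\subseteq\mathbb R^k$ is the largest number of positive eigenvalues of a Hessian $D^2f(p)$, where $p\in M$, the function $f$ is $C^2$ near $p$, and $f|_M$ has a local maximum at $p$.

The index is invariant under invertible affine maps. It suffices to consider quadratic $f$, since $f$ can be replaced by its second-order Taylor polynomial minus $\varepsilon\|z-p\|^2$. A proper subset has index at least 1, as one sees from $f(z)=1/\|z-z_0\|$ with $z_0\notin M$.

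Sets $M_j$ *converge* to a closed set $M$ if $\|y-M_j\|\to\|y-M\|$ locally uniformly in $y$. This notion does not depend on the norm, and any sequence of sets containing $0$ has a convergent subsequence (Rockafellar and Wets, 1998, Chapter 4). A **local limit** of $\Theta_0$ at $\theta_0$ is a limit of sets

$$r_j(\Theta_0-\theta_j),\qquad r_j\to\infty,\quad \Theta_0\ni\theta_j\to\theta_0 .$$

Allowing $\theta_j$ to move captures behavior near $\theta_0$ as well as at it. The **local index** $q(\theta_0)$ is the largest index of a local limit.

**Example 2.1 (Smooth models).** An affine subspace of codimension $c$ has index $c$. At a smooth point of a model the only local limit is the tangent space, so the local index is the codimension.

**Example 2.2 (Model T1).** The trinomial model $p_1\ge p_2=p_3$ is, near the center of the simplex, the half-line $\{z_1=0,\ z_2\ge0\}\subset\mathbb R^2$. On this set $\|z\|^2-z_2$ has a local maximum at the origin. The index is 2, one more than the codimension.

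**Example 2.3 (Model T3).** The union of the three permutations of T1 is locally a union of three half-lines, with directions satisfying $v_1+v_2+v_3=0$. Suppose $f$ has a local maximum on it at the origin. The numbers $Df(0)v_i$ are nonpositive and sum to zero, so they all vanish. Then $D^2f(0)(v_i,v_i)\le0$, and the Hessian has at most one positive eigenvalue. All other points are smooth, so the index is 1.

Earlier results give either pointwise limits or bounds for special classes of models. Chernoff (1954) and Drton (2009) obtain the limit at a fixed parameter from the tangent cone, and Drton bounds it using subsets and supersets of that cone. For pointed convex cones, the bound $\frac12\chi^2_{k-1}+\frac12\chi^2_k$ goes back to Perlman (1969); see also Kodde and Palm (1986). Andrews and Mikusheva (2016) give bounds for smooth null manifolds in terms of their maximal curvature.

More recently, Bei and Navjeevan (2026) found conditions under which the ordinary test is valid for hyperbolas in the plane, and Concordet (2026) studied least favorable limits under semidefinite rank constraints. Sturma, Drton and Leung (2024) treat general polynomial hypotheses with a different, randomized statistic, which Barnhill et al. (2025) examined on phylogenetic models.

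The index also has precedents in geometry. It is an affine-invariant relative of the maximum principle that White (2016) uses for minimal varieties, and a real analog of the local maximum property of Słodkowski (1986). That balancing gives the complement of a complex a form of convexity is an idea from tropical geometry (Nisse and Sottile, 2016; Adiprasito and Babaee, 2019).

## 3. Bounds on distributions of likelihood ratio statistics

We begin with one normal observation, where no approximation is involved.

**Theorem 3.1.** *Let $M$ be a nonempty closed proper subset of $\mathbb R^k$, and let $q=\operatorname{ind}(M)$. For $Y\sim\mathcal N(\mu,\Sigma)$ and every $\lambda>0$,*

$$\tfrac12Q_{q-1}(\lambda)+\tfrac12Q_q(\lambda)\ \le\ \sup_{\mu\in M,\ \Sigma}P\big(\|Y-M\|_\Sigma^2>\lambda\big)\ \le\ Q_q(\lambda).$$

*In particular, for any level in $(0,1)$ and any integer $\nu\ge1$, the $\chi^2_\nu$ test is valid for all $\mu\in M$ and all $\Sigma$ if and only if $\nu\ge q$.*

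Neither bound can be improved. The upper is attained by a subspace of codimension $q$, and the lower by half of a subspace of codimension $q-1$.

The proof uses some standard facts about $u(y)=\|y-M\|^2$. The function $u(y)-\|y\|^2$ is an infimum of affine functions, so it is concave. Hence $u$ has a second-order Taylor expansion at almost every point, with Hessian $D^2u\preceq2I$. Its distributional Hessian is $D^2u$ plus a negative semidefinite singular measure (Evans and Gariepy, 1992, Sections 6.3–6.4). Wherever $u$ is differentiable, $\nabla u(y)=2(y-p)$ for the nearest point $p\in M$, so $\|\nabla u\|^2=4u$.

**Proposition 3.2.** *Suppose $\operatorname{tr}D^2u\le2q$ almost everywhere, for an integer $q\ge1$. If $Z\sim\mathcal N(0,I)$ and $\mu\in\mathbb R^k$, then $u(\mu+Z)$ is stochastically no larger than a noncentral $\chi^2_q$ with noncentrality $u(\mu)$.*

This is a comparison with a Bessel process, a familiar technique for smooth submanifolds (see Thompson, 2016). We give a proof that applies to any closed set.

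*Proof.* Let $\varphi$ be smooth and nondecreasing, with $\varphi'$ compactly supported in $(0,\infty)$. For a standard Brownian motion $W$ in $\mathbb R^q$, put

$$G(s,t)=E\,\varphi\big(\|\sqrt s\,e_1+W_t\|^2\big),\qquad s,t\ge0 .$$

Since $G(\|z\|^2,t)$ solves the heat equation in $\mathbb R^q$, we have $G_t=2sG_{ss}+qG_s$.

Write the noncentral $\chi^2$ as a Poisson mixture, and use the identity $E\psi(\chi^2_{m+2})-E\psi(\chi^2_m)=2E\psi'(\chi^2_{m+2})$. This shows that $G_s$ is given by the same formula as $G$, with $(\varphi,q)$ replaced by $(\varphi',q+2)$. Thus $G_s\ge0$, and $G_s$ and $G_{ss}$ are bounded and continuous.

Let $u_\varepsilon=\varepsilon+u*\eta_\varepsilon$, where $\eta_\varepsilon$ is a standard mollifier. The facts above give $\Delta u\le2q$ as a distribution, so $\Delta u_\varepsilon\le2q$ everywhere. Let $B$ be a Brownian motion in $\mathbb R^k$ started at $\mu$. By Itô's formula, the drift of $G(u_\varepsilon(B_t),1-t)$ is

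$$G_s\cdot\big(\tfrac12\Delta u_\varepsilon-q\big)+\tfrac12G_{ss}\cdot\big(\|\nabla u_\varepsilon\|^2-4u_\varepsilon\big).$$

The first term is nonpositive. The stochastic integral has mean zero, because $G_s$ is bounded and $\nabla u_\varepsilon$ grows at most linearly. Therefore

$$E\varphi(u_\varepsilon(B_1))\le G(u_\varepsilon(\mu),1)+C\int_0^1E\,\Big|\,\|\nabla u_\varepsilon(B_t)\|^2-4u_\varepsilon(B_t)\Big|\,dt .$$

As $\varepsilon\to0$, the function $\|\nabla u_\varepsilon\|^2-4u_\varepsilon$ tends to zero almost everywhere, and its absolute value is bounded by a fixed multiple of $1+\|y\|^2$. Dominated convergence gives $E\varphi(u(B_1))\le G(u(\mu),1)$. Approximating the indicator of $(\lambda,\infty)$ by such functions $\varphi$ finishes the proof. ∎

*Proof of Theorem 3.1.* For the upper bound, affine invariance lets us take $\Sigma=I$. We use a translation argument from the theory of viscosity solutions, as in Ambrosio and Soner (1996).

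Let $u$ have a second-order expansion at $y$, with Hessian $H$. Let $p\in M$ be a nearest point to $y$, and for $\varepsilon>0$ put

$$f(z)=\nabla u(y)\cdot(z-p)+\tfrac12(z-p)^T(H-\varepsilon I)(z-p).$$

For $z\in M$ close to $p$,

$$u(y)+f(z)\le u(y+z-p)\le\|(y+z-p)-z\|^2=u(y).$$

Thus $f|_M$ has a local maximum at $p$, and $H-\varepsilon I$ has at most $q$ positive eigenvalues. As $\varepsilon$ is arbitrary, the same is true of $H$. Each eigenvalue is at most 2, so $\operatorname{tr}H\le2q$. Proposition 3.2, with $u(\mu)=0$, gives the upper bound.

For the lower bound, translate $M$ so that $0\in M$ and

$$a\cdot z+z^THz\le0\qquad\text{for }z\in M\text{ near }0,$$

where $H$ is positive definite on a subspace $U$ of dimension $q$. In linear coordinates $z=(y,w)$, with $y$ in $U$ and $w$ in any complement, we have $z^THz\ge c\|y\|^2-C\|w\|^2$ for some $c,C>0$. We rescale these coordinates in one of two ways.

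If $a=0$, put $y=\varepsilon\tilde y$ and $w=\varepsilon^2\tilde w$. Points of $M$ near $0$ then satisfy $c\|\tilde y\|^2\le C\varepsilon^2\|\tilde w\|^2$.

If $a\ne0$, perturb $U$ so that it is not contained in $a^\perp$, and choose the coordinates so that $a\cdot z=y_1$. Put $y_1=\varepsilon^3\tilde y_1$, $y_i=\varepsilon\tilde y_i$ for $i\ge2$, and $w=\varepsilon^2\tilde w$. Points of $M$ near $0$ then satisfy

$$\varepsilon\tilde y_1+c\sum_{i=2}^q\tilde y_i^2\le C\varepsilon^2\|\tilde w\|^2 .$$

Let $M_\varepsilon$ denote $M$ in the rescaled coordinates. Bounded sets in these coordinates shrink to $z=0$. So in either case, every limit point of $M_\varepsilon$ as $\varepsilon\to0$ lies in

$$M_0=\{\tilde y_1\le0,\ \tilde y_2=\dots=\tilde y_q=0\}.$$

Take $\mu=0$, and choose $\Sigma$ to make the rescaled coordinates standard normal. The statistic is then $\|Z-M_\varepsilon\|^2$, whose lower limit is at least $\|Z-M_0\|^2$. The latter has distribution $\frac12\chi^2_{q-1}+\frac12\chi^2_q$, and Fatou's lemma gives the lower bound. ∎

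We now pass to large samples.

**Theorem 3.3.** *Let $\Theta_0\subset\Theta$ be arbitrary, let $\theta_0\in\Theta_0$, and suppose $q=q(\theta_0)\ge1$. For every $\lambda>0$:*

*(a) In every regular family, $\operatorname{Size}(\lambda)\le Q_q(\lambda)$.*

*(b) Over the location families $\mathcal N(\theta,\Sigma)$, we have $\sup_\Sigma\operatorname{Size}(\lambda)\ge\frac12Q_{q-1}(\lambda)+\frac12Q_q(\lambda)$.*

*Proof.* Let $\theta_n\to\theta_0$. Every subsequence has a further subsequence along which $\sqrt n(\Theta_0-\theta_n)$ converges to a local limit $L$, which contains $0$. Along it, (R) gives $\Lambda_n\Rightarrow\|Y-L\|^2_\Sigma$ with $Y\sim\mathcal N(0,\Sigma)$. Theorem 3.1 and the continuity of $Q_q$ prove (a).

Conversely, every local limit $L$ arises in this way, along the sample sizes $n=\lfloor r_j^2\rfloor$. Hence

$$\operatorname{Size}(\lambda)\ge P\big(\|Y-L\|_\Sigma^2>\lambda\big).\tag{1}$$

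If $\mu\in L$, then $\mu=\lim r_j(\theta_j'-\theta_j)$ for some $\theta'_j\in\Theta_0$. Centering at $\theta'_j$ shows that $L-\mu$ is also a local limit. Now (b) follows from (1) and Theorem 3.1, applied to a local limit of index $q$. ∎

The degrees of freedom can be chosen locally. One may use the largest local index among null points within a fixed distance of a consistent estimate, since this is at least $q(\theta_0)$ with probability tending to one.

Proposition 3.2 gives more when the covariance is fixed. Suppose $M$ is the support of a stationary $d$-dimensional varifold in $\mathbb R^k$, with $d<k$. At any local maximum of $f|_M$, the $d$ smallest eigenvalues of $D^2f$ have nonpositive sum (White, 2016). The translation argument then gives $\operatorname{tr}D^2u\le2(k-d)$, so the $\chi^2_{k-d}$ test is valid when $\Sigma$ is a multiple of $I$. The noncentral statement extends to all such $M$ the inequality that Klartag (2018) proved for Gaussian measures of tubes around complex-analytic sets.

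## 4. Balanced models

We next determine when the index equals the codimension.

Consider a finite polyhedral complex whose maximal cells all have dimension $d$. At each $(d-1)$-cell, choose a vector pointing into each adjacent $d$-cell. We call the complex **balanced** if, at every $(d-1)$-cell, some nonnegative combination of these vectors, with coefficients not all zero, is parallel to that cell. Tropical varieties have this property. Our condition is weaker than the tropical one, because the coefficients used at different cells need not be related.

The following is proved in Appendix A.

**Proposition 4.1.** *A nonempty closed semialgebraic set $M\subset\mathbb R^k$ of dimension $d<k$ has $\operatorname{ind}(M)\ge k-d$. Equality holds if and only if $M$ is a balanced complex of dimension $d$.*

**Theorem 4.2.** *Let $\Theta_0$ be semialgebraic of dimension $d<k$, let $c=k-d$, and let $\theta_0\in\Theta_0$. The following are equivalent.*

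1. *The $\chi^2_c$ test is valid near $\theta_0$ at every level, in every regular family.*
2. *For some one level in $(0,1)$, it is valid near $\theta_0$ in every normal location family.*
3. *Every local limit of $\Theta_0$ at $\theta_0$ is a balanced complex of dimension $d$.*

*If these conditions fail, then over normal location families $\sup_\Sigma\operatorname{Size}(\lambda)\ge\frac12Q_c(\lambda)+\frac12Q_{c+1}(\lambda)$ for every $\lambda>0$.*

*Proof.* We use the following known fact. A Hausdorff limit of compact fibers of a bounded semialgebraic family, each of dimension at most $d$, is semialgebraic of dimension at most $d$ (Bröcker, 1992; Lion and Speissegger, 2004).

Apply this to the closures of the sets $r(\Theta_0-\theta)$, with the point at infinity added, viewed in the sphere by stereographic projection. It shows that every local limit is semialgebraic of dimension at most $d$. By Proposition 4.1, $q(\theta_0)\ge c$, with equality exactly when condition 3 holds. Theorem 3.3 gives the rest. ∎

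Many models, including models on trees, are parameterized by orthants glued along their faces. For these, the local index can be computed from a single Jacobian.

Let $\mathcal K$ be a finite simplicial complex on a vertex set $V$, with the empty set included as a face. Put

$$X=\mathbb R^a\times\bigcup_{\sigma\in\mathcal K}\mathbb R_{\ge0}^\sigma\ \subset\ \mathbb R^a\times\mathbb R^V,\qquad E_\sigma=\mathbb R^a\times\mathbb R^\sigma .$$

By the *dimension* of $\sigma$ we mean $a+|\sigma|$. Assume that all maximal faces have dimension $d<k$. A *neighbor* of $\sigma$ is a vertex $j\notin\sigma$ with $\sigma\cup\{j\}\in\mathcal K$.

Let $A:\mathbb R^a\times\mathbb R^V\to\mathbb R^k$ be linear and injective on each $E_\sigma$, and put $v_j=Ae_j$ for $j\in V$. Call $\sigma$ **exposed** if some linear functional vanishes on $AE_\sigma$ and is negative on $v_j$ for every neighbor $j$. By Gordan's theorem, this means that no nontrivial nonnegative combination of these $v_j$ lies in $AE_\sigma$. Maximal faces are vacuously exposed. Let $d_*$ be the least dimension of an exposed face.

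The next proposition is also proved in Appendix A.

**Proposition 4.3.** *We have $\operatorname{ind}(AX)\le k-d_*$, with equality if $A$ is injective on $X$. Moreover, $d_*=d$ if and only if no face of dimension $d-1$ is exposed.*

**Theorem 4.4.** *Let $F$ be a $C^1$ map from a neighborhood $U$ of $0$ in $\mathbb R^a\times\mathbb R^V$ to $\mathbb R^k$, with $F(X\cap U)\subseteq\Theta_0$ and $F(0)=\theta_0$. Suppose $A=DF(0)$ is injective on each $E_\sigma$, and put $q=k-d_*$.*

*(a) If $x_n\in X$ tends to $0$ and (R) holds for $\theta_n=F(x_n)$, then $\limsup_nP(\Lambda_n>\lambda)\le Q_q(\lambda)$ for every $\lambda>0$.*

*(b) Suppose also that $A$ is injective on $X$, and that $F$ maps $X\cap U$ homeomorphically onto a neighborhood of $\theta_0$ in $\Theta_0$. Then $q(\theta_0)=q$, and for each regular family there is an $\omega>0$ with*

$$\omega\,Q_q(\lambda)\le\operatorname{Size}(\lambda)\le Q_q(\lambda)\qquad\text{for all }\lambda>0 .$$

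For $1\le\nu<q$, the ratio $Q_q(\lambda)/Q_\nu(\lambda)$ tends to infinity with $\lambda$. So in case (b), $k-d_*$ is the least number of degrees of freedom valid at all levels *in each individual family*. In particular, the ordinary test is valid at all levels if and only if no $(d-1)$-dimensional face is exposed. This condition does not involve the Fisher information.

*Proof.* Let $r_n\to\infty$, and let $x_n\to0$ in $X$. Pass to a subsequence along which $r_nx_{n,j}$ converges in $[0,\infty]$ for each $j\in V$. Let $\sigma\in\mathcal K$ be the set of $j$ with infinite limit. Let $b$ be the vector of the finite limits, with all other coordinates zero. Considering one orthant at a time, we find

$$r_n(X-x_n)\to X_\sigma-b,\qquad\text{where}\quad X_\sigma=E_\sigma+\bigcup_{\sigma\subseteq\sigma'\in\mathcal K}\mathbb R_{\ge0}^{\sigma'\smallsetminus\sigma}.$$

Also $r_n\big(F(x_n+h/r_n)-F(x_n)\big)\to Ah$, uniformly for bounded $h$. So every limit $L$ of $r_n(\Theta_0-F(x_n))$ satisfies

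$$0\in A(X_\sigma-b)\subseteq L.\tag{2}$$

The set $X_\sigma$ has the same form as $X$. Its faces correspond to the faces of $\mathcal K$ containing $\sigma$, with the same dimensions and neighbors. Hence $\operatorname{ind}(AX_\sigma)\le q$ by Proposition 4.3. Enlarging a set decreases the distance to it, so (a) follows from (2), (R) and Theorem 3.1.

For (b), note that $X-X$ is a finite union of closed polyhedral cones, and meets $\ker A$ only at $0$. Thus $\|Ah\|\ge2\delta\|h\|$ on $X-X$ for some $\delta>0$. It follows that $\|F(x)-F(x')\|\ge\delta\|x-x'\|$ for $x,x'\in X$ near $0$.

Together with the homeomorphism assumption, this shows that every local limit arises as above, with $L=A(X_\sigma-b)$. Each $AX_\sigma$ does occur, by taking $x_n=r_n^{-1/2}\sum_{j\in\sigma}e_j$. Since $AX_\emptyset=AX$ has index $q$, we obtain $q(\theta_0)=q$, and Theorem 3.3 gives the upper bound.

For the lower bound, choose coordinates with $\Sigma=I$, and let $\sigma$ be an exposed face of dimension $d_*$. In the $q$-dimensional space $(AE_\sigma)^\perp$, the cone

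$$C=\{w:\ w\cdot v_j<0\text{ for all neighbors }j\text{ of }\sigma\}$$

is open and nonempty. If the projection $Z'$ of a standard normal $Z$ onto this space lies in $C$, then $\|Z-AX_\sigma\|^2=\|Z'\|^2$. The length and direction of $Z'$ are independent, so (1) gives the lower bound with $\omega=P(Z'\in C)$. ∎

## 5. Application to the multispecies coalescent

Consider $N$ species, with one lineage sampled from each at $n$ independent loci. The null hypothesis is that the gene trees follow the multispecies coalescent on *some* species tree, possibly with polytomies. We treat four kinds of data. In the table, $k$ is the dimension of the ambient space and $d$ is that of the model.

| | Data at each locus | Statistic | $k$ | $d$ |
|---|---|---|---|---|
| (a) | rooted gene tree topology, $N\ge3$ | likelihood ratio | $(2N-3)!!-1$ | $N-2$ |
| (b) | unrooted gene tree topology, $N\ge5$ | likelihood ratio | $(2N-5)!!-1$ | $N-2$ |
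| (c) | all unrooted quartet topologies, $N\ge4$ | minimum distance | $2\binom N4$ | $N-3$ |
| (d) | pairwise sequence differences and their squares, $N\ge3$ | minimum distance | $N(N-1)$ | $N$ |

In cases (a)–(c), the species tree has arbitrary nonnegative internal branch lengths in coalescent units. In (c), each set of four species contributes the indicators of two of its three topologies.

In (d), no gene trees need to be estimated. Each locus has a fixed number $\ell\ge2$ of sites, which evolve independently on its gene tree under the Jukes–Cantor model with a clock. We record $D_{ij}$ and $D_{ij}^2$, where $D_{ij}$ is the number of sites at which species $i$ and $j$ differ. The unknowns are the tree, its positive divergence times, and a coalescence rate $\rho>0$ common to all populations.

The minimum distance statistics use the sample covariance across loci.

**Theorem 5.1.** *In each of the four cases, let $K$ be a compact set of null parameter values. In (a)–(c), for example, $K$ may consist of all species trees with internal branch lengths in $[0,t_{\max}]$. Then for every $\lambda>0$,*

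$$\limsup_{n\to\infty}\ \sup_K\ P(\Lambda_n>\lambda)\le Q_{k-d}(\lambda).$$

*At a generic binary species tree, $P(\Lambda_n>\lambda)$ converges to $Q_{k-d}(\lambda)$.*

So one may optimize over all tree topologies and then use the same critical value as for a known, well-resolved tree. No smaller fixed critical value is valid. For three species, (a) proves the conservative behavior observed for T3. For ten species, (c) tests all 210 quartets jointly with 413 degrees of freedom, and accounts for their dependence.

To prove the theorem, describe a rooted species tree by numbers $t_S\ge0$, one for each set $S$ of species with $2\le|S|<N$. Here $t_S$ is the length of the branch above the clade $S$, and is zero if $S$ is not a clade. The sets with $t_S>0$ must be *compatible*, that is, pairwise nested or disjoint.

Let $J_S\in\mathbb R^{\binom N2}$ be the indicator of the pairs contained in $S$. If the root has height $h$, the vector of pairwise divergence times is

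$$\tau=hJ_{[N]}-\sum_St_SJ_S,\qquad [N]=\{1,\dots,N\}.\tag{3}$$

In (a)–(c), pendant branch lengths have no effect, so we take $\rho=1$ and fix any large $h$.

Quartet probabilities depend only on the unrooted metric species tree (Allman, Degnan and Rhodes, 2011). So in (c) we parameterize $\Theta_0$ by trees in which $[N-1]$ is a clade, fixing the irrelevant length $t_{[N-1]}$ at 1.

Two facts about the coalescent are proved in Appendix B.

**Proposition 5.2.** *In each case, the mean of the data vector is the restriction to species trees of a $C^1$ function $\Phi(\tau,\rho)$, defined for all positive vectors $\tau\in\mathbb R^{\binom N2}$ and all $\rho>0$.*

**Proposition 5.3.** *In each case, the data vector has nonsingular covariance. For each binary tree topology, the derivative of its mean with respect to the $d$ free parameters has rank $d$, including at points where internal branch lengths vanish.*

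*Proof of Theorem 5.1.* By compactness, it suffices to consider a sequence of parameters converging to a point of $K$. Condition (R) holds along it, because the data vectors are bounded and the limiting covariance is nonsingular.

Near the limiting tree, the parameter space has the form $X$ of Section 4. The factor $\mathbb R^a$ records changes in its free positive internal branch lengths, and in case (d) also in $h$ and $\rho$. The faces of $\mathcal K$ are the sets of clades that can be added to it compatibly. By (3) and Propositions 5.2 and 5.3, the hypotheses of Theorem 4.4(a) hold, with $v_S=-(D_\tau\Phi)J_S$.

A face $\sigma$ of dimension $d-1$ is a tree that is binary except at one vertex, which has three child clades $S_1,S_2,S_3$. Its neighbors are the three unions $S_i\cup S_j$. Counting pairs gives

$$J_{S_1\cup S_2}+J_{S_1\cup S_3}+J_{S_2\cup S_3}=J_{S_1\cup S_2\cup S_3}+J_{S_1}+J_{S_2}+J_{S_3}.\tag{4}$$

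Apply $-D_\tau\Phi$ to both sides. On the right, a term is zero if its set is a singleton, or if it corresponds to one of the irrelevant parameters that we fixed. Every other term is, up to sign, the derivative in a free parameter of $\sigma$. Therefore

$$v_{S_1\cup S_2}+v_{S_1\cup S_3}+v_{S_2\cup S_3}\in AE_\sigma ,$$

and $\sigma$ is not exposed. Proposition 4.3 gives $d_*=d$, and Theorem 4.4(a) gives the bound.

Finally, $\Theta_0$ is a $d$-dimensional manifold near the image of a generic binary tree. In (a)–(c) this holds because the parameterization has rank $d$ and is polynomial in the $e^{-t_S}$ on each topology, so that $\Theta_0$ is semialgebraic of dimension $d$. In (d) it holds because $(\tau,\rho)$ is a smooth function of the mean, as shown in Appendix B. At such a point, (R) gives the limit $\chi^2_{k-d}$. ∎

Identity (4) is the known balancing of the space of ultrametrics, which is a tropical linear space (Ardila and Klivans, 2006). The coalescent inherits it because lineages merge in pairs, so that the model depends differentiably on the pairwise divergence times.

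## 6. Application to distance and substitution models

Mitchell et al. also raised the problem of testing whether estimated distances fit a tree. For normal errors, Theorem 3.1 gives a bound with no asymptotic approximation. Here internal branch lengths are constrained to be nonnegative and pendant lengths are unconstrained.

**Proposition 6.1.** *Let a vector of pairwise distances among $N$ species be normal, with any known nonsingular covariance. If its mean is ultrametric and $N\ge3$, the generalized least squares statistic, minimized over all ultrametric trees, is stochastically at most $\chi^2_\nu$ with $\nu=\binom N2-(N-1)$. The same holds for general tree metrics and $N\ge4$, with $\nu=\binom N2-(2N-3)$.*

*Proof.* For each binary tree, the distances are an injective linear function of its parameters. The ultrametrics are balanced by (3) and (4).

For tree metrics, let $\delta_S$ be the indicator of the pairs separated by the split $S\,|\,S^c$. At a vertex of degree four, with subtrees on $S_1,\dots,S_4$,

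$$\delta_{S_1\cup S_2}+\delta_{S_1\cup S_3}+\delta_{S_1\cup S_4}=\delta_{S_1}+\delta_{S_2}+\delta_{S_3}+\delta_{S_4}.$$

This is the balancing of the tropical Grassmannian (Speyer and Sturmfels, 2004). In both cases, apply Proposition 4.3 and Theorem 3.1. ∎

One might now guess that allowing every tree topology always makes the ordinary test safe. It does not. Consider the symmetric two-state substitution model on an unknown unrooted tree with $N\ge4$ leaves and positive pendant lengths, with no coalescent. Site patterns, up to exchange of the two states, are multinomial with $k=2^{N-1}-1$. The model has dimension $2N-3$.

**Proposition 6.2.** *Near any star tree, the least number of degrees of freedom for which the likelihood ratio test of this model is valid at all levels is $k-N$. This exceeds the codimension by $N-3$, and the ordinary test is anti-conservative at all sufficiently small levels.*

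*Proof.* Code the states as $\pm1$, and let $t_S$ be the length of the edge with split $S\,|\,S^c$. For a set $R$ of leaves of even size, the expected product of their states is

$$\exp\Big(-2\sum_{S|S^c:\ |S\cap R|\text{ odd}}t_S\Big).$$

Allow arbitrary real values for all $k$ split lengths. The exponents for nonempty $R$ then form an invertible linear function of $t$; this is the Hadamard conjugation of Hendy and Penny (1993). So the parameterization extends to a diffeomorphism of $\mathbb R^k$ onto an open set, and Theorem 4.4(b) applies.

At a star tree, $a=N$. Since $A$ is invertible, the empty face is exposed. Hence $d_*=N$. ∎

## 7. Discussion

Whether a singularity threatens the level of a $\chi^2$ test can be decided without finding the distribution of the statistic there. For a piecewise smooth model, one checks whether the pieces meeting along each face of codimension one all lie strictly on one side of a hyperplane. If they never do, the deeper singularities cause no harm. If they do, Theorem 4.4 gives the number of degrees of freedom to add.

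Our results concern level, not power. A valid test may be quite conservative near a singularity, and model-specific distributions such as those of Mitchell et al. remain useful for measuring that loss.

The necessity statements also differ in scope. For piecewise smooth models they hold in each family. For general models they concern the worst case over the Fisher information. A curved singularity can still be harmless for a particular information matrix, as the minimal varieties of Section 3 show.

Finally, the asymptotic results keep the dimension fixed and the parameter in a compact set. In Theorem 5.1, internal branches may be arbitrarily short but not arbitrarily long, and $n$ must be large enough for the normal approximation. The number of gene tree topologies grows very quickly with $N$, so for more than a few species the summaries in (c) and (d) are the practical choices.

## Appendix A. Polyhedral and semialgebraic sets

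*Proof of Proposition 4.3.* Let the quadratic $f$ have a local maximum on $AX$ at $p$, and let its Hessian $H$ have $q$ positive eigenvalues. Subtract $\varepsilon\|z-p\|^2$ from $f$ for a small generic $\varepsilon$. We may then assume that the maximum is strict, and that $H$ is nondegenerate on every $AE_\sigma$.

For all small $b\in\mathbb R^k$, the function $f_b(z)=f(z)+b\cdot z$ has a local maximum on $AX$ at some point $p_b$. On each subspace $AE_{\sigma'}$ it has a unique critical point, which is an affine function of $b$ that maps onto $AE_{\sigma'}$. By avoiding finitely many proper affine subspaces, we can choose $b$ so that, for every $\sigma'$, this critical point lies in no $AE_\sigma$ with $\sigma\subsetneq\sigma'$.

Write $p_b=Ax$ with $x\in X$, and let $\sigma=\{j\in V:x_j>0\}$. Then $f_b$ has a local maximum on $AE_\sigma$ at $p_b$. So $Df_b(p_b)$ vanishes on $AE_\sigma$, and $H$ is negative semidefinite there. This gives $q\le k-\dim\sigma$.

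For every neighbor $j$ of $\sigma$, we have $Df_b(p_b)v_j\le0$. Equality would make $p_b\in AE_\sigma$ the critical point on $AE_{\sigma\cup\{j\}}$, contrary to the choice of $b$. Thus $\sigma$ is exposed, and $q\le k-d_*$.

Now suppose $A$ is injective on $X$. Let $\sigma$ be a face of dimension $d_*$, exposed by the functional $l$, and let $\pi$ be the orthogonal projection onto $(AE_\sigma)^\perp$. Near $p=\sum_{j\in\sigma}v_j$, the set $AX$ lies in the sum of $AE_\sigma$ and the cone generated by the neighboring $v_j$. On that sum, $l(z)\le-c\|\pi z\|$ for some $c>0$. Hence $l(z)+\|\pi z\|^2$ has a local maximum on $AX$ at $p$. Its Hessian has $k-d_*$ positive eigenvalues, which proves equality.

For the last assertion, it suffices to show that an exposed face $\sigma$ that is not maximal lies in an exposed face of one higher dimension. Modulo $AE_\sigma$, the vectors of its neighbors generate a nonzero pointed polyhedral cone. Choose a neighbor $j$ spanning an extreme ray, and a functional that vanishes on this ray and is negative on the rest of the cone.

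Any neighbor $i$ of $\sigma\cup\{j\}$ is also a neighbor of $\sigma$. Its vector is not on the chosen ray, because $A$ is injective on $E_{\sigma\cup\{i,j\}}$. So the functional exposes $\sigma\cup\{j\}$. ∎

*Proof of Proposition 4.1.* The case $d=0$ is immediate, so let $d\ge1$. Stratify $M$ into finitely many connected smooth manifolds (Bochnak, Coste and Roy, 1998, Section 9.1). The strata that are open in $M$ have dense union.

Near a point of such a stratum, of dimension $d'$, choose affine coordinates $(y,w)\in\mathbb R^{k-d'}\times\mathbb R^{d'}$ in which $M$ is a graph $y=g(w)$, with $g(0)=0$ and $Dg(0)=0$. For any vector $\beta$, the function

$$\|y-g(w)\|^2+\beta\cdot(g(w)-y)$$

vanishes on $M$. Its Hessian at $0$ is $2I_{k-d'}\oplus D^2(\beta\cdot g)(0)$. Hence $\operatorname{ind}(M)\ge k-d'\ge k-d$.

Suppose $\operatorname{ind}(M)=k-d$. Then $d'=d$, and using both $\beta$ and $-\beta$ shows that $D^2g(0)=0$. Every open stratum therefore has zero second fundamental form, and is an open subset of an affine $d$-plane. So $M$ lies in finitely many distinct $d$-planes $P_1,\dots,P_m$.

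Choose finitely many hyperplanes such that each $P_i$ is an intersection of some of them. They divide $\mathbb R^k$ into relatively open convex cells. A $d$-cell $C\subseteq P_i$ meets no other $P_j$. We claim that $M\cap C$ is either empty or all of $C$.

Otherwise, take $w_0\in C\smallsetminus M$ very close to a boundary point of $M\cap C$ relative to $C$. A nearest point $p$ of $M\cap P_i$ to $w_0$ then lies in $C$. In orthogonal coordinates with $P_i=\{y=0\}$, the function

$$\|y\|^2+\|w-w_0\|^{-1}$$

has a local maximum on $M$ at $p$. Its Hessian is positive definite on the span of the $y$-directions and the direction from $w_0$ to $p$. This span has dimension $k-d+1$, a contradiction.

By the claim and density, $M$ is a union of closures of $d$-cells. It is therefore a polyhedral complex whose maximal cells have dimension $d$.

It remains to show that any such complex has index $k-d$ exactly when it is balanced. Near each point it coincides with a translate of a fan. After subdivision into simplicial cones, this fan has the form $AX$, with $a=0$ and $A$ injective on $X$. The index is defined locally and fans are invariant under dilation, so $\operatorname{ind}(M)$ is the largest index of these fans.

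A $(d-1)$-dimensional face of the subdivision may pass through the relative interior of a $d$-cell of $M$. It then has neighbors on opposite sides, and is not exposed. Otherwise it lies locally in a $(d-1)$-cell of $M$, and is exposed exactly when balancing fails at that cell. Proposition 4.3 completes the proof. ∎

## Appendix B. Calculations for the multispecies coalescent

*Proof of Proposition 5.2.* We use a construction in the spirit of the lookdown process of Donnelly and Kurtz (1996).

Given distinct positive times $T=(T_{ij})_{i<j}$, build a metric gene tree as follows. Start with $N$ separate lineages. At time $T_{ij}$, if $i$ and $j$ are each the smallest label in their current lineage, merge those two lineages. Otherwise do nothing. Exactly one lineage remains at the end, since any two survivors would have merged at the time belonging to their smallest labels.

Take $T=\tau+\xi/\rho$, where the $\xi_{ij}$ are independent standard exponential variables. Suppose $\tau$ comes from a species tree. Lineages with smallest labels $i$ and $j$ share a population at time $s$ exactly when $s\ge\tau_{ij}$. While both lineages persist, $T_{ij}$ has not yet occurred. By lack of memory, they merge at rate $\rho$ when they share a population, and at rate zero otherwise. This is the multispecies coalescent.

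Let $\psi(T)$ be the conditional mean of the data vector given the resulting gene tree. It is bounded, and continuous wherever the entries of $T$ are distinct. For arbitrary positive $\tau$, define

$$\Phi(\tau,\rho)=E\,\psi(\tau+\xi/\rho)=\int_{T>\tau}\psi(T)\prod_{i<j}\rho e^{-\rho(T_{ij}-\tau_{ij})}\,dT .$$

Let $\xi^{ij}$ be $\xi$ with its $ij$ entry set to zero. Differentiating the integral gives

$$\frac{\partial\Phi}{\partial\tau_{ij}}=\rho\,\Phi-\rho\,E\,\psi(\tau+\xi^{ij}/\rho),\qquad
\frac{\partial\Phi}{\partial\rho}=\frac1\rho\,E\Big[\psi(\tau+\xi/\rho)\sum_{i<j}(1-\xi_{ij})\Big].$$

Ties have probability zero even when one entry is held fixed. Dominated convergence therefore shows that all these expectations are continuous in $(\tau,\rho)$. This justifies differentiating at the limit of integration, and shows that $\Phi$ is $C^1$. ∎

*Proof of Proposition 5.3.* Every binary gene tree topology, and every sequence alignment, has positive probability. So the covariance is nonsingular provided no nontrivial linear combination of the $k$ data coordinates is constant. This is clear in (a) and (b).

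In (c), suppose weights $f$ on quartet topologies have the same sum over the quartets of every binary tree. Color the species with colors $1,2,3,4$, and let $(a,b,c,e)$ range over quadruples with these respective colors. Then

$$\sum\big(f(ab|ce)-f(ac|be)\big)=0 .$$

If a color is unused, the sum is empty. Otherwise it is the difference between the totals for two trees that join four fixed subtrees, one on each color class, in different ways.

Now fix four species $a,b,c,e$. Take the fourth mixed difference of this identity, as $a$ and $b$ each switch between colors 1 and 2, and $c$ and $e$ each switch between colors 3 and 4. All other sets of four species cancel, leaving

$$2f(ab|ce)=f(ac|be)+f(ae|bc).$$

By symmetry the three weights are equal. The omitted topology has weight zero, so all the weights vanish.

In (d), suppose $\sum_{i<j}(\alpha_{ij}D_{ij}+\beta_{ij}D_{ij}^2)$ is constant. Since $\ell\ge2$, the vector $D$ can equal $0$, $\delta_S$ or $2\delta_S$ for any split. So $\alpha+\beta$ and $2\alpha+4\beta$ are orthogonal to every $\delta_S$. These vectors span $\mathbb R^{\binom N2}$, because $\delta_{\{i\}}+\delta_{\{j\}}-\delta_{\{i,j\}}=2e_{ij}$. Hence $\alpha=\beta=0$.

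We turn to the rank, fixing a binary topology. If the parameters are a smooth function of the mean on the closed orthant of branch lengths, the chain rule gives full rank there.

*Cases (a) and (c).* Each free internal branch length is $-\log(3p)$, where $p$ is the probability of a suitable discordant rooted triple or quartet.

*Case (d).* At a given site, let $\zeta$ equal $1$ if species $i$ and $j$ agree, and $-1/3$ otherwise. Given that their lineages coalesce at time $s$, the variable $\zeta$ has mean $e^{-8s/3}$. The coalescence time is $\tau_{ij}$ plus an exponential variable of rate $\rho$. With $\gamma=8/(3\rho)$, and $\zeta'$ the same variable at a second site,

$$E\zeta=\frac{e^{-8\tau_{ij}/3}}{1+\gamma},\qquad \frac{E\,\zeta\zeta'}{(E\zeta)^2}=\frac{(1+\gamma)^2}{1+2\gamma}.$$

Both $E\zeta$ and $E\,\zeta\zeta'$ are affine functions of $ED_{ij}$ and $ED_{ij}^2$. The last ratio has positive derivative for $\gamma>0$. So $\rho$ and all the $\tau_{ij}$ are smooth functions of the mean, whatever the topology.

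*Case (b).* Quartet probabilities smoothly determine the internal branch lengths of the unrooted species tree. This leaves one possible kernel direction, which involves the two clades $S$ and $S'$ below the root. We rule it out using five-species probabilities of the kind computed by Allman, Degnan and Rhodes (2011).

For five species $a,b,c,e,g$, let $p$ be the probability that their unrooted gene tree has cherries $\{a,e\}$ and $\{b,g\}$. The first coalescence among the five always creates a cherry, so on this event it joins one of these two pairs.

If neither clade is a singleton, we may assume $|S|\ge3$. The remaining direction increases $t_S$ and decreases $t_{S'}$ at the same rate. Choose $a,b,c\in S$ and $e,g\in S'$. No coalescence among them can occur below the root, and above it the 15 topologies are equally likely. Thus

$$p=\tfrac1{15}\,p_0\,e^{-3t_S-t_{S'}},$$

where $p_0>0$ depends on neither length. The derivative in the remaining direction is $-2p\ne0$.

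If $S'=\{g\}$, the remaining direction changes $t_S$ alone. Choose $a$ and $e$ in different child clades of $S$, and two further species $b,c\in S$. These four lineages must enter the branch above $S$ without coalescing, an event whose probability $p_0>0$ does not depend on $t_S$.

With probability $e^{-6t_S}$ none of them coalesce in that branch, and the required topology then has probability $1/15$. Otherwise the first coalescence must join $a$ and $e$, which has probability $1/6$. The three resulting lineages are exchangeable, so the required quartet with $g$ has probability $1/3$. Hence

$$p=p_0\Big(\tfrac1{18}+\tfrac1{90}e^{-6t_S}\Big),$$

whose derivative in $t_S$ is nonzero. ∎
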